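\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\|#1\|_{\dot H^{1/2}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[The $H^{1/2}$ CLT for real Wishart matrices]{The $H^{1/2}$ variance bound and CLT for real Wishart matrices with general covariance}
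\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be a real $n\times n$ Wishart matrix with $m\ge n$ degrees of freedom and an arbitrary positive definite covariance $\Sigma$. We prove that $\Var\Tr f(W)\le C\hn{f}^2$ with an absolute constant $C$. For $m<n$ the bound holds with an extra factor of the condition number of $\Sigma$. As a consequence, for real Gaussian data the Bai--Silverstein central limit theorem (CLT), centred at the mean, holds for every test function in $\dot H^{1/2}(\RR)$, provided that $\Sigma^{-1}$ stays bounded when $m<n$. Nothing is assumed about the edges or gaps of the spectrum. The bound also holds for the sum of a GOE matrix and any deterministic symmetric matrix, and it gives an $H^{1/2}$ CLT for correlated real symmetric Gaussian matrices whose covariance is comparable to that of the GOE. No formula for the two-point function is used. We reveal $W$ along a martingale under which its conditional law remains Wishart, and we control the increments by a uniform estimate for the one-point function.
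\end{abstract}

\maketitle

\section{Introduction and main results}

For a random matrix with real eigenvalues $\lambda_1,\dots,\lambda_n$ and a test function $f:\RR\to\RR$, the linear spectral statistic (LSS) and its centred version are
\[
\cN_n[f]:=\sum_{j=1}^n f(\lambda_j),\qquad \cN_n^\circ[f]:=\cN_n[f]-\EE\,\cN_n[f].
\]
In the classical ensembles, $\cN_n^\circ[f]$ has a Gaussian limit for smooth $f$. The most singular part of the limiting variance is a weighted form of
\begin{equation}\label{eq:norm}
\hn{f}^2:=\iint_{\RR^2}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .
\end{equation}
Johansson \cite{Jo} conjectured that finiteness of the limiting variance is the only regularity that the CLT needs.

Results at exactly this regularity have come from explicit kernels. Diaconis and Evans \cite{DE} treated the CUE and Kopel \cite{Ko} the GUE. Hu \cite{Hu} treated the Laguerre Unitary Ensemble with a hard edge, for bounded $f$ satisfying a weighted form of \eqref{eq:norm} on an interval that reaches slightly beyond the soft edge. The main step in \cite{Hu} is a bound on the variance that is uniform in $n$, obtained from the asymptotics of Laguerre polynomials. Beyond determinantal ensembles, Landon and Sosoe \cite{LS}, following \cite{SW}, reached $H^{1/2+\eps}$ for smooth Wigner matrices. Zhang \cite{Zh} did the same for Gaussian $\beta$-ensembles with $\beta\le2$. In both \cite{LS} and \cite{Zh} the test function is supported in the bulk.

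We study the basic model of multivariate statistics. Let $X$ be an $m\times n$ matrix of independent standard \emph{real} Gaussians, let $\Sigma$ be a real positive definite $n\times n$ matrix, and put
\begin{equation}\label{eq:W}
W:=\Sigma^{1/2}X^TX\Sigma^{1/2}.
\end{equation}
Bai and Silverstein \cite{BS} proved the CLT for $W/m$ with analytic $f$, and Najim and Yao \cite{NY} with $f\in C^3$. For $\Sigma=I$, Shcherbina \cite{Sh} needs $H^{3/2+\eps}$. These works also allow non-Gaussian entries. In the Gaussian case the Poincar\'e inequality lowers the requirement to one bounded derivative.

Two things stand in the way of reaching \eqref{eq:norm}. First, no determinantal or Pfaffian formula is known for the eigenvalues of \eqref{eq:W} with general $\Sigma$. Second, the spectrum may have any number of edges, cusps, small gaps and outliers, on scales that depend on $n$. Our main result holds uniformly over all of these.

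\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge n\ge1$, all positive definite $\Sigma$ and all measurable $f$ with $\hn f<\infty$,
\[
\Var\big(\Tr f(W)\big)\le C\hn{f}^2 .
\]
For $m<n$ the same holds with $C\|\Sigma\|\|\Sigma^{-1}\|$ in place of $C$.
\end{theorem}

The theorem includes the hard edge $m=n$, and $f$ may be unbounded. The seminorm is invariant under translations and dilations, so the bound holds at every energy and on every scale, including scales below the eigenvalue spacing.

\begin{corollary}\label{cor:CLT}
Let $n/m\to c\in(0,\infty)$. Suppose that $\sup_n\|\Sigma_n\|<\infty$ and that the empirical spectral distribution of $\Sigma_n$ converges. If $m<n$ infinitely often, suppose also that $\sup_n\|\Sigma_n^{-1}\|<\infty$. Let $\cN_n[f]=\Tr f(W/m)$. Then, whenever $\hn f<\infty$, the limit
\[
V[f]:=\lim_{n\to\infty}\Var(\cN_n[f])
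\]
exists, and $\cN_n^\circ[f]$ converges in distribution to a centred Gaussian of variance $V[f]$. Here $V$ is the Bai--Silverstein variance \eqref{eq:BS}, extended by continuity.

If $f$ is bounded, it is enough that the integral \eqref{eq:norm} converges over $[0,L]^2$ for some $L>(1+\sqrt c)^2\sup_n\|\Sigma_n\|$.
\end{corollary}

Since the constant in Theorem \ref{thm:main} is absolute, the bound survives limits and conditioning, and so it passes to other ensembles. We normalize a GOE matrix $\mathbf G$ by $\Var\Tr(B\mathbf G)=2\Tr B^2$ for real symmetric $B$.

\begin{corollary}\label{cor:GOE}
Let $\hn f<\infty$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For every real symmetric $A$ and every $s>0$, $\Var\Tr f(A+\sqrt s\,\mathbf G)\le C\hn f^2$.
\item[(b)] Let $A$ be random, real symmetric and independent of $\mathbf G$. If $A$ satisfies a Poincar\'e inequality with constant $P$ in the Hilbert--Schmidt norm, then
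\[
\Var\Tr f(A+\sqrt s\,\mathbf G)\le C(1+P/s)\hn f^2.
\]
\item[(c)] Let $H_n$ be real symmetric $n\times n$ matrices with jointly Gaussian entries and arbitrary means. Suppose that, for fixed $a,b>0$ and all real symmetric $B$,
\[
\frac an\Tr B^2\le\Var\Tr(BH_n)\le\frac bn\Tr B^2 .
\]
Then $\sigma_n^2:=\Var\Tr f(H_n)\le C(b/a)\hn f^2$, and $\EE\, e^{i\xi\cN_n^\circ[f]}-e^{-\xi^2\sigma_n^2/2}\to0$ for every $\xi\in\RR$.
\end{enumerate}
\end{corollary}

Part (c) needs no decay of correlations. For smooth test functions of correlated matrices see \cite{Ch,EL}.

The seminorm in these results is optimal. For $f\in C_c^\infty$, the mesoscopic CLT for the GOE has variance $\hn f^2/2\pi^2$ \cite{HK}, and the GOE is a limit of rescaled Wishart matrices. Thus, for every such $f$, the supremum of $\Var\Tr f(aW+b)$ over $a,b,\Sigma$ and $m\ge n$ is comparable to $\hn f^2$.

We note three limitations. The data in \eqref{eq:W} are Gaussian. We do not know whether the condition number is needed when $m<n$. Finally, as in \cite{Hu}, regularity of $f$ is required beyond the soft edges, where the limiting variance does not see it.

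\subsection{Methodology}
The proof of Theorem \ref{thm:main} is in Section \ref{sec:main} and has four parts.
\begin{enumerate}
\item We estimate the derivative of the mean resolvent of $W$ with respect to each eigenvalue of $\Sigma$. It is at most a constant times its Marchenko--Pastur prediction, all the way down to the real axis. We start from a threefold integral of the kind found by Recher, Kieburg, Guhr and Zirnbauer \cite{RKGZ}, and construct descent contours that work for every $\Sigma$.
\item A Schur test turns this into a weighted bound for the gradient of $\EE\Tr f(W)$ in $\Sigma$.
\item We observe independent Gaussian vectors with covariance $W^{-1}$. Given the observations, $W$ is again Wishart, with more degrees of freedom and a random covariance. This is a localization scheme in the sense of Eldan and Chen--Eldan \cite{El,CE}. The increments of the resulting martingale are controlled by the gradient in (2). Uniformity in $\Sigma$ is needed here even if one starts from $\Sigma=I$.
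\item The increments are summed with the help of one positive supermartingale for each point of the upper half-plane.
\end{enumerate}
The corollaries are proved in Section \ref{sec:cor}.

\subsection{On notation and convention}
In Section \ref{sec:main}, $c$ and $C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The upper half-plane is $\HH$ and area measure is $dA$. Divided differences of a function $Z$ are written $Z[u,v]$, $Z[u_1,u_2,u_3]$ and so on. We put $\alpha:=m-n$.

\section{The variance bound (proof of Theorem \ref{thm:main})}\label{sec:main}

Until the last two steps of Section \ref{sec:end} we assume $f\in C_c^\infty(\RR)$ and $m\ge n$. By orthogonal invariance and continuity we may take $\Sigma=\operatorname{diag}(t_1,\dots,t_n)$ with $0<t_1<\dots<t_n$. We call $(m,t)$ a \emph{state}, and write
\[
U_m(t):=\EE\Tr f(W),\qquad M(z):=\frac\alpha z+\EE\Tr(z-W)^{-1},\qquad \partial_i:=\partial/\partial t_i .
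\]
Thus $M$ is the mean trace of the resolvent of the $m\times m$ matrix $\widetilde W:=X\Sigma X^T$.

\subsection{Relevant background}
Define
\[
Z(u):=\alpha u+\sum_j\frac{u^2}{u-t_j}=mu+\sum_jt_j+\sum_j\frac{t_j^2}{u-t_j},\qquad \Phi(u):=\sum_j\frac{t_j^2}{|u-t_j|^2}.
\]
Then $\Im Z(u)=(m-\Phi(u))\Im u$, and
\begin{equation}\label{eq:dd}
Z[u,v]=m-\sum_j\frac{t_j^2}{(u-t_j)(v-t_j)},\qquad Z[u_1,u_2,u_3,u_4]=-\sum_j\frac{t_j^2}{\prod_{k}(u_k-t_j)} .
\end{equation}
The following description is classical \cite{SC,Bi}. Since $\Phi$ decreases along vertical rays, the set $\Omega:=\{u\in\HH:\Phi(u)<m\}$ has the form $\{\Im u>h(\Re u)\}$ with $h\ge0$. By \eqref{eq:dd} and Cauchy--Schwarz, $Z$ is injective on $\overline\Omega$. It is real on $\partial\Omega$ and tends to infinity with $u$. So $Z$ maps $\Omega$ conformally onto $\HH$, and its inverse $\omega$ extends to a homeomorphism $\overline\HH\to\overline\Omega$ with $\omega(0)=0$. The Marchenko--Pastur approximation to $M$ is $1/\omega$.

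The number of degrees of freedom that act on the scale $r$ is measured by
\[
\nu(r):=\alpha+\sum_j\frac r{r+t_j}\le m.
\]
Both $\nu(r)$ and $r/\nu(r)$ are increasing, and $\alpha+\#\{j:t_j\le r\}\le2\nu(r)$.

\begin{lemma}\label{lem:pack}
For $u\in\Omega$ and $\nu=\nu(|u|)$,
\[
\sum_j\frac{|u|(|u|+t_j)}{|u-t_j|^2}\lesssim\nu,\qquad |Z(u)|\asymp\nu|u|,\qquad |Z'(u)|\lesssim\nu .
\]
\end{lemma}
\begin{proof}
If $|u-t_j|\ge|u|/4$, the $j$th term of the sum is $\lesssim|u|/(|u|+t_j)$. Suppose that some $j$ has $|u-t_j|<|u|/4$. Then $\Re u\ge|u|/2$. We have
\[
\sum_j\Big(\frac{t_j^2}{|u-t_j|^2}-1\Big)<\alpha .
\]
Here the terms with $t_j\ge|u|$ are nonnegative, and the at most $2\nu$ other terms are at least $-1$. The terms with $|u-t_j|<|u|/4$ are comparable to $|u|^2/|u-t_j|^2$. This proves the first bound. The upper bounds on $Z$ and $Z'$ follow from it and the first expression for $Z$.

If $\Re u<0$, the terms of $Z(u)/u=\alpha+\sum_ju/(u-t_j)$ lie in one quadrant, so $|Z(u)/u|\gtrsim\nu$. If $\Re u\ge0$, we write $Z(u)/u=(m-\Phi(u))+\bar u\sum_jt_j|u-t_j|^{-2}$. The modulus of this sum is at least that of either part. Hence
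\[
4\Big|\frac{Z(u)}u\Big|\ge m-\Phi(u)+3|u|\sum_j\frac{t_j}{|u-t_j|^2}\ge\alpha+\sum_j\frac{|u|(|u|+t_j)}{|u-t_j|^2}\ge\nu .\qedhere
\]
\end{proof}

We will also use the Schwarz--Pick lemma. If $G$ maps $\HH$ holomorphically into the lower half-plane, then
\begin{equation}\label{eq:harnack}
|G'(u)|\le\frac{|\Im G(u)|}{\Im u},\qquad \max\Big(\frac{|G(u)|}{|G(v)|},\frac{\Im G(u)}{\Im G(v)}\Big)\le\frac{|u-\bar v|^2}{\Im u\,\Im v}.
\end{equation}

\subsection{The mean resolvent}
The aim of this subsection is the following estimate.

\begin{prop}\label{prop:one}
There is an absolute constant $\alpha_0$ such that, for $\alpha\ge\alpha_0$, all $z\in\HH$ and all $i$,
\[
|\partial_iM(z)|\lesssim\frac{|\omega'(z)|}{|\omega(z)-t_i|^2},\qquad \Big|M(z)-\frac1{\omega(z)}\Big|\lesssim\frac{|\omega(z)-t_i|}{|\omega(z)|^2}.
\]
\end{prop}

Throughout the subsection, $\alpha$ exceeds a large absolute constant.

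\subsubsection{An exact formula}
Let $\cE_z(u):=u^\alpha e^{z/u}\prod_j(u-t_j)$, and let $S_z$ be a branch of $\log\cE_z$ on $\HH$. Then $uS_z'(u)=(Z(u)-z)/u$. For $k=1,2$ put
\begin{equation}\label{eq:Q}
\begin{split}
B_k&:=\frac zu-\sum_j\frac{t_jv_k}{(u-t_j)(v_k-t_j)}=Z[u,v_k]-\frac{Z(u)-z}u,\\
\cQ&:=B_1B_2+v_1v_2\,Z[u,u,v_1,v_2].
\end{split}
\end{equation}

\begin{lemma}\label{lem:formula}
The function $\cE_z(u)\cQ$ is holomorphic in $u\ne0$. For $w<0$,
\begin{equation}\label{eq:formula}
\EE\frac{\det(z-\widetilde W)}{\det(w-\widetilde W)}=\frac12\iint\sinh\Big(\frac{\zeta_1-\zeta_2}2\Big)e^{-\frac12S_w(v_1)-\frac12S_w(v_2)}\oint\cE_z(u)\,\cQ\,\frac{du}{2\pi iu}\,d\zeta_1d\zeta_2 .
\end{equation}
Here $u$ winds once around $0$, and the points $v_k=e^{\zeta_k}$ run along the negative axis from $0$ to $\infty$, with $v_2$ before $v_1$.
\end{lemma}
\begin{proof}
Write
\[
\det(\widetilde W-w)^{-1}=(2\pi)^{-m}\int_{\RR^{m\times2}}e^{-\frac12\Tr\xi^T(\widetilde W-w)\xi}\,d\xi .
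\]
Let $\sigma_1,\sigma_2$ be the eigenvalues of $\xi^T\xi$. The image of the measure $(2\pi)^{-m}d\xi$ is
\[
\frac{(\sigma_1\sigma_2)^{(m-3)/2}|\sigma_1-\sigma_2|}{8\,(m-2)!}\,d\sigma_1d\sigma_2,
\]
where the constant is found by integrating $e^{-(\sigma_1+\sigma_2)/2}$. By rotation we may take $\xi\xi^T=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_k=0$ for $k>2$.

The weight $e^{-\frac12\Tr\xi^T\widetilde W\xi}$ has mean $\prod_{j,k}(1+t_j\sigma_k)^{-1/2}$. Under the law tilted by this weight, the entries of $X\Sigma^{1/2}$ are independent and centred, with variances $c_{kj}=t_j/(1+t_j\sigma_k)$. The mean square of a minor is then the permanent of its variances, as in \cite{GG}. By Cauchy--Binet, the tilted mean of $\det(z-\widetilde W)$ is
\[
\partial_{s_1}\cdots\partial_{s_m}\Big[e^{z\sum_ks_k}\prod_j\Big(1-\sum_kc_{kj}s_k\Big)\Big]_{s_1=\dots=s_m=0}.
\]
The bracket depends on $s_3,\dots,s_m$ only through their sum, which we call $1/u$. Put $v_k=-1/\sigma_k$ for $k=1,2$. Applying $\partial_{s_1}\partial_{s_2}$ at $s_1=s_2=0$ gives $u^{2-m}\cE_z(u)\cQ$, which is therefore entire in $1/u$. The remaining derivatives give $(m-2)!\oint\cE_z\cQ\,du/2\pi iu$.

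Finally, $|\sigma_1-\sigma_2|/\sqrt{\sigma_1\sigma_2}=2|\sinh\frac12(\zeta_1-\zeta_2)|$, and
\[
e^{-\frac12S_w(v_1)-\frac12S_w(v_2)}=(-1)^m\prod_{k=1,2}\sigma_k^{m/2}e^{w\sigma_k/2}\prod_j(1+t_j\sigma_k)^{-1/2}.
\]
Combining these identities gives \eqref{eq:formula}.
\end{proof}

The ordered integral in \eqref{eq:formula} is an iterated integral of a holomorphic function, so the common path of $v_1$ and $v_2$ may be deformed within $\HH$. On the ray $\arg v=\vartheta\in(0,\pi]$ it converges when $|\arg w-\vartheta|<\pi/2$. Rotating the ray therefore extends \eqref{eq:formula} to $w\in\HH$, and continues it analytically across $\RR\setminus\{0\}$.

Let $\langle\chi\rangle$ denote the right side of \eqref{eq:formula} at $z=w=x\in\RR\setminus\{0\}$, with an additional factor $\chi$ in the integrand. Then $\langle1\rangle=1$. Differentiating in $w$, we get for any constant $a$
\begin{equation}\label{eq:M}
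M(x+i0)-a=\Big\langle\frac1{2v_1}+\frac1{2v_2}-a\Big\rangle .
\end{equation}

\subsubsection{The saddle point and the contours}
Fix $x\in\RR\setminus\{0\}$ and write $\omega=\omega(x)=Re^{i\phi}$ with $\phi\in[0,\pi]$. Partial fractions give
\[
Z(u)-x=(u-\omega)(u-\bar\omega)G(u),\qquad G(u)=\sum_j\frac{t_j^2}{|\omega-t_j|^2}\,\frac1{u-t_j}+\frac{m-\Phi(\omega)}{u-\omega}.
\]
The last term vanishes unless $\omega$ is real, so $G$ maps $\HH$ into the lower half-plane. This sign condition is the source of all uniformity in $\Sigma$. Define
\[
d(\tau):=R(\sin\phi+\tau)\,|G(\omega+iR\tau)|,\qquad\tau>0 .
\]
By \eqref{eq:harnack}, $d(\tau)$ is nondecreasing and $d(\tau)/\tau^2$ is nonincreasing. The relative width of the saddle is the number $\ell$ with $\ell^2d(\ell)=1$. We also put $L:=\Im\omega+R\ell$.

\begin{lemma}\label{lem:ell}
We have $\ell\lesssim\alpha^{-1/4}$. Both $|Z'(\omega)|$ and $|Z[\omega,\omega+iR\ell]|$ are at most $2\ell^{-2}$. Moreover,
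\[
\min_j|\omega-t_j|\ge\frac{R\ell}4,\qquad\sum_j\frac{t_j^2}{|\omega-t_j|^4}\lesssim\frac1{\ell^2L^2}.
\]
\end{lemma}
\begin{proof}
Since $\Phi(2iR)\le n$, we have $\Im Z(2iR)\ge2R\alpha$. With \eqref{eq:harnack} this gives $d(1)\gtrsim\alpha$. So $\ell\le1$ and $1\ge\ell^4d(1)\gtrsim\ell^4\alpha$. The next two bounds follow from $|Z[\omega,\omega+iR\tau]|\le2d(\tau)$.

Keeping only the imaginary part of $G$, we have
\[
d(\tau)\ge(\Im\omega+R\tau)^2\sum_j\frac{t_j^2}{|\omega-t_j|^2(|\omega-t_j|+R\tau)^2}.
\]
If $\tau=|\omega-t_j|/R\le\frac12$, this gives $\tau^2d(\tau)\ge\frac1{16}$, and so $\tau\ge\ell/4$. Taking $\tau=\ell$ now gives the last bound.
\end{proof}

Use the coordinate $u=Re^\zeta$, where $\zeta=s+i\theta$ and $0\le\theta\le\pi$. Put $g(\zeta):=S_x(u)-S_x(\omega)$. Then
\[
g'=\kappa H,\qquad\kappa(\zeta):=\cosh\zeta-\cos\phi,\qquad H(\zeta):=2R\,G(Re^\zeta),\qquad\Im H<0 .
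\]
Let
\[
\psi(\zeta):=\Re\int_{i\phi}^\zeta\kappa=\sinh s\cos\theta-s\cos\phi .
\]
Since $\Im H<0$, the function $\Re g$ is monotone along the level lines of $\psi$. We tilt these lines slightly, so as to gain from $\Re H$ as well. In the next two proofs $\eps$ is a small absolute constant, and the implied constants do not depend on it.

\begin{lemma}\label{lem:v}
There is a $C$-Lipschitz function $\theta:\RR\to[0,\pi]$ with $\theta(0)=\phi$ such that
\[
\sin\theta(s)\gtrsim\min(|s|,1),\qquad\Re g(s+i\theta(s))\ge c\,(|s|/\ell-1).
\]
\end{lemma}
\begin{proof}
We treat $s>0$. The case $s<0$ is the same with $\overline{g(-\bar\zeta)}$ in place of $g$. Let $\bar s=\min(s,1)$ and $\beta=\bar s+\sin\phi$.

In the region $|\psi|\le\eps\bar s\beta\sinh s$ we recover $\theta$ from $\cos\theta=(s\cos\phi+\psi)/\sinh s$. Since $1-s|\cos\phi|/\sinh s\asymp\beta^2$, we have $\sin\theta\asymp\beta$ there. Consequently
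\[
\Im\kappa=\sinh s\sin\theta\asymp\beta\sinh s,\qquad|\Re\kappa|=|(s\coth s-1)\cos\phi+\psi\coth s|\lesssim\beta\sinh s .
\]
Define the curve by
\[
\frac{d\psi}{ds}=\eps\beta\sinh s\,\frac{\Re H}{|H|},\qquad\psi|_{s=0}=0 .
\]
The right side is continuous on the region. A solution cannot leave the region, because $\beta$ is nondecreasing and $\cosh s-1<\bar s\sinh s$. So a solution exists for all $s>0$ by Peano's theorem.

From $\psi'=\Re(\kappa\zeta')=\Re\kappa-\theta'\Im\kappa$ we get $|\theta'|\lesssim1$, and also
\[
\Im(\kappa\zeta')=\frac{|\kappa|^2-\psi'\Re\kappa}{\Im\kappa}\ge|\kappa|-|\psi'|\gtrsim\beta\sinh s .
\]
Therefore
\[
\frac d{ds}\Re g=\psi'\Re H+|\Im H|\,\Im(\kappa\zeta')\gtrsim\eps\beta\sinh s\,|H| .
\]
Comparing with the point $\omega+iR\bar s$ in \eqref{eq:harnack} gives $|H|\gtrsim e^{-s}d(\bar s)/\beta$. The derivative is thus $\gtrsim\eps\bar s\,d(\bar s)$, which is at least $\eps/\ell$ for $s\ge\ell$.
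\end{proof}

\begin{lemma}\label{lem:u}
For $\theta\in[0,\pi]$ write $\tau=|\theta-\phi|$. There is a $C$-Lipschitz function $s(\theta)$ with $|s(\theta)|\le\tau$ such that, with $u(\theta)=Re^{s(\theta)+i\theta}$,
\[
|\cE_x(u)|\le e^{-c(\tau/\ell-1)}|\cE_x(\omega)|\qquad\text{whenever }|u-u(\theta)|\le cR\tau .
\]
\end{lemma}
\begin{proof}
Let $\theta\ne\phi$, $\theta_*=(\theta+\phi)/2$ and $\beta=\sin\theta_*\asymp\tau+\sin\phi$. Write $H_*=H(i\theta_*)=\lambda-i\mu$ with $\mu>0$. By \eqref{eq:harnack}, $\beta|H_*|\asymp d(\tau)$. Set
\[
s(\theta):=\eps(\theta-\phi)\,\lambda/|H_*| .
\]
This is $C$-Lipschitz, since $|H'/H|\le1/\beta$ at $i\theta_*$.

Consider the points $s'+i\theta'$ of the strip with $|s'|\le2\eps\tau$ and $\frac14\le\frac{\theta'-\phi}{\theta-\phi}\le2$. At these points $|\kappa|\asymp|\cos\theta'-\cos\phi|\asymp\tau\beta$, the sign of $\Re\kappa$ is that of $\phi-\theta$, and $|\Im\kappa|\lesssim\eps\tau\sin\theta'$. Applying \eqref{eq:harnack} to $H-\lambda$ gives $|H-\lambda|\lesssim\mu\beta/\sin\theta'$.

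Let $\zeta=s'+i\theta'$ be a point of the strip within $\eps^2\tau$ of $s(\theta)+i\theta$. We follow $g_0:=\Re g-\lambda\psi$ along the path $i\phi\to i\theta_*\to s'+i\theta_*\to\zeta$, using
\[
\partial_sg_0=\Re\big(\kappa(H-\lambda)\big),\qquad\partial_\theta g_0=|\Im H|\Re\kappa-\Re(H-\lambda)\Im\kappa .
\]
On the first segment $\kappa$ is real and $g_0$ decreases. By \eqref{eq:harnack}, the decrease on its second half is $\gtrsim\tau^2\beta\mu$. On the second segment $g_0$ changes by $O(\eps\tau^2\beta\mu)$. On the third segment, the first term of $\partial_\theta g_0$ decreases $g_0$, and the second term changes it by $O(\eps\tau^2\beta\mu)$. Hence $\Re g(\zeta)\le\lambda\psi(\zeta)-c\tau^2\beta\mu$.

Since $\psi(\zeta)=s'(\cos\theta'-\cos\phi)+O(|s'|^3)$ and $\lambda^2/|H_*|+\mu\ge|H_*|$, we obtain
\[
\Re g(\zeta)\le-\tau^2\beta\Big(c\eps\frac{\lambda^2}{|H_*|}+c\mu-C\eps^2|H_*|\Big)\le-c'\eps\,\tau^2d(\tau).
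\]
Now use $\tau^2d(\tau)\ge\tau/\ell-1$. The part of the disc on or below the real axis is covered by continuity and the symmetry $|\cE_x(\bar u)|=|\cE_x(u)|$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:one}}
Take $a=1/\omega$ in \eqref{eq:M}, and keep this constant fixed when differentiating in $t_i$. In \eqref{eq:M} and in its derivative, move $u$ to the curve of Lemma \ref{lem:u} and its reflection. Move $v_1,v_2$ to the curve of Lemma \ref{lem:v}.

The connecting arcs do not contribute. Near infinity $|\cE_x(v)|$ is comparable to $|v|^m$. On small circles it is comparable to a monotone function of $\arg v$, so it is controlled by its values on the original ray and on the new curve. On both of these it grows at least like a large power of $1/|v|$.

\emph{The algebraic factors.} For $u\in\overline\HH$ let
\[
\Pi(u)=\Pi(\bar u):=1+\max_j\frac{|\omega-t_j|}{|u-t_j|}+\frac{|u-\omega|}{R\ell}+\frac R{|u|},\qquad\Pi:=\Pi(u)\Pi(v_1)\Pi(v_2).
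\]
We write $A\preceq B$ for $|A|\le C\Pi^CB$. By \eqref{eq:dd} and Lemma \ref{lem:ell}, every third divided difference of $Z$ at the points $\omega,\omega+iR\ell,u,v_1,v_2$ is $\preceq(\ell L)^{-2}$. Newton's formula and the bounds on $Z'(\omega)$ and $Z[\omega,\omega+iR\ell]$ then give $|Z''(\omega)|\lesssim R^{-1}\ell^{-3}$. Using Newton's formula again, $Z[p,p']\preceq\ell^{-2}$ for any two of these points that lie within $C\Pi R\ell$ of $\omega$. By conjugation, it follows that $Z-x\preceq R/\ell$ at $u$, $v_1$ and $v_2$, in either half-plane.

We claim that
\begin{equation}\label{eq:alg}
B_k\preceq\ell^{-2},\qquad\cQ\preceq\ell^{-4},\qquad(u-v_k)\cQ\preceq R\ell^{-3}.
\end{equation}
If $\Im u\ge0$ or $\Im\omega\le2\Pi R\ell$, then $|u-\omega|\lesssim\Pi R\ell$, and \eqref{eq:alg} follows from the bounds above. Otherwise $u$ is near the second saddle $\bar\omega$, and $|u-v_k|\asymp L$. In that case $B_k\preceq R/(\ell L)$ and $\cQ\preceq R^2/(\ell L)^2$. This again gives \eqref{eq:alg}, since $L\ge R\ell$.

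Put $\delta_i:=R\ell/|\omega-t_i|^2$. By Lemma \ref{lem:ell}, $(R+t_i)/|\omega-t_i|\lesssim1/\ell$. Differentiating the $i$th terms in \eqref{eq:Q} and \eqref{eq:dd} therefore gives $\partial_iB_k\preceq\ell^{-2}\delta_i$ and $\partial_i\cQ\preceq\ell^{-4}\delta_i$. Also, by \eqref{eq:alg},
\[
\cQ\,\partial_i\Big[\log\cE_x(u)-\frac12\sum_kS_x(v_k)\Big]=\frac12\sum_k\frac{(u-v_k)\cQ}{(u-t_i)(v_k-t_i)}\preceq\ell^{-4}\delta_i .
\]
Finally, $|\sinh\frac12(\zeta_1-\zeta_2)|=|v_1-v_2|/(2\sqrt{|v_1v_2|})\preceq\ell$, and $v_k^{-1}-\omega^{-1}\preceq\ell/R$.

\emph{Integration.} On the $v$-contour, $\Pi(v)\lesssim(1+|s|/\ell)e^{|s|}$. On the disc of Lemma \ref{lem:u},
\[
\Pi(u)\lesssim(1+\tau/\ell)(1+R\tau/|\Im u|).
\]
Both integrands are holomorphic in $u$ on this disc, so the logarithms of their moduli are subharmonic. The mean of $\log(1+R\tau/|\Im u|)$ over the disc is bounded. Hence the last factor can be dropped at the centre $u(\theta)$, and likewise at $\overline{u(\theta)}$.

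By Lemmas \ref{lem:v} and \ref{lem:u}, each of the three integrations now contributes at most
\[
C\int_0^\infty(1+s/\ell)^Ce^{Cs-cs/\ell}\,ds\lesssim\ell,
\]
provided that $\alpha_0$ is large, so that $\ell$ is small. We obtain
\[
\Big|M(x+i0)-\frac1\omega\Big|\lesssim\frac\ell R,\qquad|\partial_iM(x+i0)|\lesssim\frac{\ell^2}{|\omega-t_i|^2}.
\]
By Lemma \ref{lem:ell}, the two functions
\[
(\omega(z)-t_i)^2Z'(\omega(z))\,\partial_iM(z),\qquad\frac{\omega(z)^2M(z)-\omega(z)}{\omega(z)-t_i}
\]
are therefore bounded by $C$ on $\RR\setminus\{0\}$. They are holomorphic on $\HH$ and continuous on $\overline\HH\setminus\{0\}$. For a fixed state they grow at most like a power of $|z|+1/\Im z$. The Phragm\'en--Lindel\"of principle extends the bound to $\HH$. \qed

\subsection{The gradient of the mean}
Let $\chi$ be an even smooth cutoff equal to $1$ near $0$, and extend $f$ to the plane by
\[
\tilde f(z)=\frac1{2\pi}\int\hat f(\xi)e^{i\xi z}\chi(\xi\Im z)\,d\xi .
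\]
Put $\Psi=-\frac2\pi\bar\partial\tilde f$. The Helffer--Sj\"ostrand formula and Plancherel's theorem give
\begin{equation}\label{eq:HS}
\partial_iU_m=\Re\int_\HH\Psi\,\partial_iM\,dA,\qquad\int_\HH|\Psi|^2dA\lesssim\hn f^2 .
\end{equation}
Differentiation under the integral is allowed, because $\Psi/\Im z$ and $\Psi/(\Im z)^2$ are integrable. Define
\[
\bar q_i:=\frac{t_i^2}{\nu(t_i)},\qquad Y(z):=\frac{|z|^2}\alpha\,\EE\Tr|z-W|^{-2}.
\]

\begin{prop}\label{prop:grad}
Let $\alpha\ge\alpha_0$. Then
\begin{equation}\label{eq:crude}
\sum_i\bar q_i(\partial_iU_m)^2\lesssim\hn f^2 .
\end{equation}
Suppose moreover that the weights $q_i$ satisfy
\begin{equation}\label{eq:adm}
0\le q_i\le\bar q_i,\qquad\sum_i\frac{q_i}{|u-t_i|^2}\le\Big(\frac\alpha{\nu(|u|)}\Big)^{1/4}\quad\text{for all }u\in\Omega .
\end{equation}
Then
\begin{equation}\label{eq:fine}
\sum_iq_i(\partial_iU_m)^2\lesssim\int_\HH|\Psi|^2\min(Y,Y^{-1})^{1/20}\,dA .
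\end{equation}
\end{prop}

We first prove a geometric lemma. Let $r_i:=\operatorname{dist}(t_i,\Omega)$. For $u\in\Omega$ put
\[
\eta(u):=\Im u-h(\Re u),\qquad\rho(u):=\min_i|u-t_i|,
\]
so that $\eta\le\Im u\le\rho$. For a set $I$ of indices, define
\[
\Gamma_I(u):=\sum_{i\in I}\frac{\bar q_i}{|u-t_i|^2}\Big(\frac{\eta(u)}{r_i}\Big)^{1/2}.
\]
We omit $I$ when it contains all indices.

\begin{lemma}\label{lem:Gamma}
Let $u\in\Omega$, $z=Z(u)$, $\nu=\nu(|u|)$ and $K\ge2$. Then
\[
\Gamma(u)\lesssim\min\Big(1,\frac{\Im z}{\nu\rho(u)}\Big)^{1/8},\qquad\Gamma_{\{i:\,t_i>K|u|\}}(u)\lesssim K^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $I_r=\{i:|u-t_i|\le r\}$ and $\varphi(r)=r^{-2}\sum_{I_r}\bar q_i$. We first show that $\varphi(r)\lesssim1$. For $r\le|u|/2$ this follows from Lemma \ref{lem:pack}. For $r>|u|/2$ there are at most $2\nu(3r)$ terms, each at most $9r^2/\nu(3r)$.

This bound holds at every point of $\Omega$. Covering by intervals of length $\delta\le r$, we deduce that the indices $i\in I_r$ with $r_i\le\delta$ have total $\bar q$-weight $\lesssim r\delta$. Splitting according to whether $r_i\le\varphi(r)r$, we get $\sum_{I_r}\bar q_ir_i^{-1/2}\lesssim\varphi(r)^{1/2}r^{3/2}$. Hence
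\begin{equation}\label{eq:dyadic}
\Gamma(u)\lesssim\sum_{r=2^j\rho,\ j\ge0}\Big(\frac\eta r\Big)^{1/2}\varphi(r)^{1/2}\lesssim1 .
\end{equation}
The indices with $t_i>K|u|$ involve only $r\ge K|u|/2$. This proves the second claim.

Let $r\ge\rho$. The function $y\mapsto m-\Phi(\Re u+i\sqrt y)$ is concave and nonnegative for $y\ge h(\Re u)^2$, and $m-\Phi(u)=\Im z/\Im u$. Therefore
\[
\frac1{2r^2}\sum_{I_r}t_i^2\le\Phi(u)-\Phi(u+ir)\le m-\Phi(u+ir)\le\frac{4r^2\Im z}{\eta^3}.
\]
That is, $\sum_{I_r}t_i^2\lesssim D\nu r^2$, where $D:=r^2\Im z/(\nu\eta^3)$.

For $t_i\ge|u|/2$ we have $\bar q_i\le2t_i^2/\nu$, so these indices contribute $O(D)$ to $\varphi(r)$. The other indices occur only if $r>|u|/2$. There are at most $2\nu$ of them, and they satisfy $\bar q_i\le t_i|u|/\nu$. By Cauchy--Schwarz they contribute $O(D^{1/2})$. Thus $\varphi(r)\lesssim\min(1,D+D^{1/2})\lesssim D^{1/4}$. Inserting this in \eqref{eq:dyadic} gives
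\[
\Gamma(u)\lesssim\Big(\frac{\Im z}{\nu\eta}\Big)^{1/8}\Big(\frac\eta\rho\Big)^{1/4}\le\Big(\frac{\Im z}{\nu\rho}\Big)^{1/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Write $u=\omega(z)$, $\nu=\nu(|u|)$ and $p_i(z)=|\partial_iM(z)Z'(u)|$. Proposition \ref{prop:one} says that $p_i\lesssim|u-t_i|^{-2}$.

Let $\gamma\in\{\frac14,\frac12\}$. Integrating along vertical lines shows that the integral of $\eta^{-\gamma}$ over the part of $\Omega$ in a disc of radius $r$ is $O(r^{2-\gamma})$. Hence
\[
\int_\HH p_i\,\eta^{-\gamma}|\omega'|^2\,dA(z)\lesssim\int_\Omega\frac{\eta^{-\gamma}\,dA(u)}{|u-t_i|^2}\lesssim r_i^{-\gamma}.
\]
By \eqref{eq:HS} and Cauchy--Schwarz,
\[
(\partial_iU_m)^2\lesssim\int_\HH|\Psi|^2\,p_i\,(\eta/r_i)^\gamma\,dA .
\]
Taking $\gamma=\frac12$ and using $\Gamma\lesssim1$ proves \eqref{eq:crude}.

For \eqref{eq:fine} take $\gamma=\frac14$. We must bound $\Theta:=\sum_iq_ip_i(\eta/r_i)^{1/4}$. By Cauchy--Schwarz, the part of this sum over a set $I$ is
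\begin{equation}\label{eq:CS}
\lesssim\Big(\Gamma_I(u)\sum_{i\in I}q_ip_i\Big)^{1/2}.
\end{equation}
In particular $\Theta\lesssim1$.

The second bound of Proposition \ref{prop:one} gives $|\Im M|\lesssim\rho/|u|^2$. So, by Lemma \ref{lem:pack},
\[
Y\le\frac{|z|^2|\Im M|}{\alpha\Im z}\lesssim\frac\nu\alpha\cdot\frac{\nu\rho}{\Im z}.
\]
Now \eqref{eq:CS}, \eqref{eq:adm} and Lemma \ref{lem:Gamma} give
\[
\Theta\lesssim\Big(\frac\alpha\nu\Big)^{1/8}\Big(\frac{\Im z}{\nu\rho}\Big)^{1/16}\lesssim Y^{-1/16}.
\]

It remains to treat $Y\le2^{-5}$. Put $K=Y^{-1/5}$ and $I=\{i:t_i\le K|u|\}$, so that $|I|\le2K\nu$. We have $t_i\partial_iM=\EE\,[W(z-W)^{-2}]_{ii}$. Using $\lambda\le|z|+|z-\lambda|$ and Cauchy--Schwarz,
\[
\sum_{i\in I}|t_i\partial_iM|\le\frac{\alpha Y+\sqrt{|I|\alpha Y}}{|z|}\lesssim\frac{\sqrt{KY}}{|u|}.
\]
For $i\in I$ we have $q_i|Z'(u)|/t_i\lesssim\nu t_i/\nu(t_i)\le K|u|$. Thus $\sum_Iq_ip_i\lesssim K^2Y^{1/2}$. Applying \eqref{eq:CS} to $I$ and to its complement gives $\Theta\lesssim KY^{1/4}+K^{-1/4}=2Y^{1/20}$.
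\end{proof}

\subsection{Revealing the matrix}
Conditionally on $W$, let $y_1,y_2,\dots\in\RR^n$ be independent centred Gaussian vectors with covariance $W^{-1}$. By the law of large numbers they determine $W$.

The density of $W$ is proportional to $(\det W)^{(\alpha-1)/2}e^{-\frac12\Tr\Sigma^{-1}W}$. By Bayes' rule, its law given $y_1,\dots,y_k$ is Wishart with $m+k$ degrees of freedom and covariance
\[
\Sigma_k:=\Big(\Sigma^{-1}+\sum_{l\le k}y_ly_l^T\Big)^{-1}.
\]
Let $b_1\le\dots\le b_n$ be the eigenvalues of $\Sigma_k$. Then $b_i\le t_i$, and the counting functions of $b$ and $t$ differ by at most $k$.

Let $a_1\le\dots\le a_{m+k}$ be the list consisting of $\alpha+k$ zeros followed by $t_1,\dots,t_n$. Let $x_1,\dots,x_{m+k}$ be independent standard Gaussian vectors in $\RR^k$, and put
\[
\cG(u):=\sum_j\frac{x_jx_j^T}{u-a_j}.
\]

\begin{lemma}\label{lem:step}
The $b_i$ have the law of the zeros of $\det\cG$. Almost surely they are simple and differ from the $a_j$. Let $\xi_i$ be a unit null vector of $\cG(b_i)$, and define $q_i$ by
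\[
\frac1{q_i}:=\sum_j\frac{(x_j\cdot\xi_i)^2}{(b_i-a_j)^2}.
\]
Then the gradients of the $b_i$ with respect to $(x_j)$ are orthogonal, and $|\nabla b_i|^2=4q_i$. For $u\in\HH$ and $r>0$,
\begin{equation}\label{eq:herg}
\sum_i\frac{q_i\,\xi_i\xi_i^T}{|u-b_i|^2}\le\frac{\Im(\cG(u)^{-1})}{\Im u},\qquad\sum_i\frac{q_i\,\xi_i\xi_i^T}{(r+b_i)^2}\le\Big(\sum_j\frac r{r+a_j}\,x_jx_j^T\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Integrating out $W$, the $n\times k$ matrix $\mathbf y=(y_1,\dots,y_k)$ has density proportional to $\det(I+\mathbf y^T\Sigma\mathbf y)^{-(m+k)/2}$. Let $T=\sum_{j\le\alpha+k}x_jx_j^T$, and let $\mathbf x$ be the $n\times k$ matrix whose rows are the remaining $x_j$. Integrating out $T$ shows that $\Sigma^{-1/2}\mathbf xT^{-1/2}$ has this same density. With this choice of $\mathbf y$,
\[
\Sigma_k=\Sigma^{1/2}\big(I-\mathbf x(T+\mathbf x^T\mathbf x)^{-1}\mathbf x^T\big)\Sigma^{1/2},\qquad\frac{\det(u-\Sigma_k)}{\det(u-\Sigma)}=\frac{\det(u\,\cG(u))}{\det(T+\mathbf x^T\mathbf x)}.
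\]
A coincidence among the $b_i$, or between a $b_i$ and an $a_j$, is an algebraic condition on $(x_j)$. It fails, by strict interlacing, when $\mathbf x$ has rank one and no zero row. So it has probability zero.

First-order perturbation theory gives $\nabla_{x_j}b_i=2q_i(x_j\cdot\xi_i)\xi_i/(b_i-a_j)$. Orthogonality follows from $\xi_i^T\,\cG[b_i,b_l]\,\xi_l=0$ for $i\ne l$.

The rational function $\cG^{-1}$ has nonnegative imaginary part on $\HH$, and its residue at $b_i$ is $-q_i\xi_i\xi_i^T$. This gives the first inequality in \eqref{eq:herg}. As $u\to-r$, its right side tends to $\cG^{-1}(-\cG')\cG^{-1}$ evaluated at $-r$. Since $-\cG'(-r)\le-\cG(-r)/r$, the second inequality follows.
\end{proof}

The function $U_{m+k}$ is bounded and is smooth in the covariance matrix. The Gaussian Poincar\'e inequality now gives
\begin{equation}\label{eq:poinc}
\Var U_{m+k}(b)\le4\,\EE\sum_iq_i\,\big(\partial_iU_{m+k}(b)\big)^2 .
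\end{equation}
We next check that these weights satisfy \eqref{eq:adm} when $\alpha$ is doubled.

\begin{lemma}\label{lem:weights}
Let $k=\alpha\ge\alpha_0$. There are a random variable $\cX$ and an event $\mathcal A$ with $\EE[\cX;\mathcal A^c]\lesssim e^{-ck}$ such that the following hold for the new state $(m+k,b)$. Always, $q_i\lesssim\cX\bar q_i$. On $\mathcal A$, the weights $cq_i$ satisfy \eqref{eq:adm}.
\end{lemma}
\begin{proof}
In this proof $Z$, $\Omega$, $\nu$ and $\bar q_i$ refer to the new state. Let $T_J=\sum_{j\le J}x_jx_j^T$ and $\cX=\max_{J\ge2k}J\|T_J^{-1}\|$. Let $\mathcal A$ be the event that, for every $J\ge2k$, all eigenvalues of $T_J^{1/2}$ lie within $\sqrt k+\frac1{10}k^{1/3}J^{1/6}$ of $\sqrt J$.

The singular values of a $J\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt J$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. So $\PP(\mathcal A^c)\lesssim e^{-ck}$. Since $T_J/J$ is a reverse martingale, Doob's inequality gives $\EE\cX^2\le16k^2\,\EE\Tr T_{2k}^{-2}\lesssim k^2$. Hence $\EE[\cX;\mathcal A^c]\lesssim e^{-ck}$. On $\mathcal A$ we have
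\[
\cX\lesssim1,\qquad\|T_J-J\|\lesssim k^{1/3}J^{2/3}\quad(J\ge2k).
\]

The numbers $r/(r+a_j)$ are nonincreasing in $j$ and constant for $j\le2k$. Their sum is at least $\nu(r)-k\ge\nu(r)/2$. By Abel summation, the last matrix in \eqref{eq:herg} has norm at most $2\cX/\nu(r)$. Taking $r=b_i$, and then taking the trace, we get
\begin{equation}\label{eq:AB}
q_i\le8\cX\bar q_i,\qquad\sum_i\frac{q_i}{(r+b_i)^2}\le\frac{2\cX k}{\nu(r)}.
\end{equation}

Now work on $\mathcal A$. Let $u\in\Omega$, $\nu=\nu(|u|)$ and $\delta=(k/\nu)^{1/4}$. We must show that $\sum_iq_i|u-b_i|^{-2}\lesssim\delta$. By \eqref{eq:AB}, the terms with $|u-b_i|\ge\delta|u|$ contribute $O(\delta^{-2}\delta^4)$. By Lemma \ref{lem:pack}, it is enough to prove for the other terms that
\begin{equation}\label{eq:near}
q_i\lesssim\delta|u|^2/\nu .
\end{equation}
If $\delta$ is bounded below, this follows from \eqref{eq:AB}. So assume that $\delta$ is small, and let $u'=u+i\delta|u|\in\Omega$. We have
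\[
\cG(u')-\frac{Z(u')}{u'^2}=-\int_0^\infty\frac{E(t)\,dt}{(u'-t)^2},\qquad E(t):=\sum_{a_j\le t}x_jx_j^T-2k-\#\{i:b_i\le t\}.
\]
Here $\|E(t)\|\lesssim k^{1/3}\nu(t)^{2/3}\le\delta^{4/3}\nu\max(1,t/|u|)^{2/3}$. The integral is therefore $O(\delta^{1/3}\nu/|u|)$. On the other hand, $|Z(u')/u'^2|\gtrsim\nu/|u|$ by Lemma \ref{lem:pack}. Hence $\|\cG(u')^{-1}\|\lesssim|u|/\nu$. Since $|u'-b_i|\le2\delta|u|$, the first inequality in \eqref{eq:herg} gives \eqref{eq:near}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

\emph{Step 1: $\alpha\ge\alpha_0$.} Let $\alpha_l=2^l\alpha$, and let $\cF_l$ be generated by the first $\alpha_l-\alpha$ observations. Given $\cF_l$, the matrix $W$ is Wishart with $n+\alpha_l$ degrees of freedom. The function $Y$ of this state is
\[
Y_l(z)=\frac{|z|^2}{\alpha_l}\,\EE\big[\Tr|z-W|^{-2}\,\big|\,\cF_l\big].
\]
In particular $\EE[Y_{l+1}(z)\mid\cF_l]=Y_l(z)/2$.

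The bounded martingale $\EE[\Tr f(W)\mid\cF_l]$ converges to $\Tr f(W)$. We bound the conditional variance of each increment by \eqref{eq:poinc} and Lemma \ref{lem:weights}, using \eqref{eq:fine} on $\mathcal A$ and \eqref{eq:crude} on $\mathcal A^c$. This gives
\[
\Var\Tr f(W)\lesssim\int_\HH|\Psi|^2\sum_{l\ge1}\EE\min(Y_l,Y_l^{-1})^{1/20}\,dA+\sum_{l\ge0}e^{-c\alpha_l}\hn f^2 .
\]
The function $\Lambda(y)=y^{1/20}/(1+y^{1/20})$ is concave and takes values in $[0,1]$. By Jensen's inequality,
\[
\EE\Lambda(Y_l)-\EE\Lambda(Y_{l+1})\ge\EE\big[\Lambda(Y_l)-\Lambda(Y_l/2)\big]\gtrsim\EE\min(Y_l,Y_l^{-1})^{1/20}.
\]
The sum over $l$ is therefore bounded by an absolute constant, for every $z$. By \eqref{eq:HS}, $\Var\Tr f(W)\lesssim\hn f^2$.

\medskip
\emph{Step 2: $0\le\alpha<\alpha_0$.} We prove both \eqref{eq:crude} and the variance bound by downward induction on $\alpha$. There are boundedly many steps, so each may lose a constant factor.

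Take $k=1$. Then $b$ is the set of zeros of
\[
\sum_{j=0}^n\frac{w_j}{u-t_j},\qquad t_0:=0,
\]
where $w_0\sim\chi^2_{\alpha+1}$ and $w_1,\dots,w_n\sim\chi^2_1$ are independent. Let $\nu_+\le\nu+2$ be the function $\nu$ of the new state, and write $D_l=b_l\,\partial_lU_{m+1}(b)$. By the induction hypothesis, $\sum_lD_l^2/\nu_+(b_l)\lesssim\hn f^2$.

The derivatives $\partial b_l/\partial t_i=q_lw_i/(b_l-t_i)^2$ are nonnegative, and their sum over $i$ is at most $1$. The matrix $J_{li}=\partial\log b_l/\partial\log t_i$ is doubly stochastic, because $b$ is homogeneous of degree one in $t$ and $\prod b_l/\prod t_i$ does not depend on $t$. Also
\[
\frac1{\nu(t_i)}\le\frac5{\nu_+(t_i)}\le\frac{5(1+b_l/t_i)}{\nu_+(b_l)}.
\]
Since $U_m(t)=\EE\,U_{m+1}(b)$, Jensen's inequality gives
\[
\sum_i\frac{(t_i\partial_iU_m)^2}{\nu(t_i)}\le\EE\sum_{l,i}\frac{J_{li}D_l^2}{\nu(t_i)}\le10\,\EE\sum_l\frac{D_l^2}{\nu_+(b_l)}.
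\]
This proves \eqref{eq:crude}.

For the variance bound it is enough to show that $\Var U_{m+1}(b)\lesssim\hn f^2$. A $\chi^2$ law with boundedly many degrees of freedom satisfies $\Var F\lesssim\EE[\min(w,w^2)F'(w)^2]$, by Muckenhoupt's criterion \cite{Mu}. We tensorize this inequality, and split
\[
\partial_{w_j}U_{m+1}(b)=\sum_l\frac{D_l}{b_l}\,\frac{q_l}{b_l-t_j}
\]
according to whether $\nu_+(b_l)\le\alpha_0+10$.

There are boundedly many $l$ with $\nu_+(b_l)\le\alpha_0+10$, and each has $|D_l|\lesssim\hn f$. The equation for $b_l$ and the definition of $q_l$ give
\[
\sum_j\frac{q_lw_j}{|b_l-t_j|}=2q_l\sum_{t_j<b_l}\frac{w_j}{b_l-t_j}\le2b_l .
\]
Using the weight $w_j^2$, these indices contribute $O(\hn f^2)$.

For the other indices we use the weight $w_j$. By the orthogonality in Lemma \ref{lem:step}, they contribute $O(\EE\sum q_lD_l^2/b_l^2)$. For such an $l$, the numbers $c_j=b_l/(b_l+t_j)\le1$, $1\le j\le n$, are decreasing. Their sum is at least $8$ and is comparable to $\nu_+(b_l)$. Put $\cX=\max_{J\ge4}J/(w_1+\dots+w_J)$. By Abel summation,
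\[
\sum_jc_jw_j\ge\cX^{-1}\sum_j\min(c_j,c_4)\gtrsim\nu_+(b_l)/\cX .
\]
So \eqref{eq:herg} gives $q_l\lesssim\cX b_l^2/\nu_+(b_l)$. Doob's inequality in $L^{3/2}$ gives $\EE\cX\lesssim1$. This completes the induction.

\medskip
\emph{Step 3: $m<n$.} Write $X=(XX^T)^{1/2}O^T$, where $O$ is a uniformly distributed $n\times m$ isometry independent of $XX^T$. Let $B=O^T\Sigma O$, with eigenvalues $b_i$ and unit eigenvectors $e_i$. The nonzero eigenvalues of $W$ are those of $B^{1/2}XX^TB^{1/2}$. Given $O$, this is an $m\times m$ Wishart matrix with $n$ degrees of freedom. So the conditional variance is $O(\hn f^2)$.

Up to an additive constant, the conditional mean is $U_n(b)$. Haar measure on $SO(n)$ satisfies a Poincar\'e inequality with constant $C/n$. Hence
\[
\Var U_n(b)\lesssim\frac1n\,\EE\sum_i(\partial_iU_n)^2|\Sigma Oe_i|^2 .
\]
Here $|\Sigma Oe_i|^2\le\|\Sigma\|b_i\le\|\Sigma\|\|\Sigma^{-1}\|b_i^2$. Since $\nu\le n$ for this state, \eqref{eq:crude} gives the claim.

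\medskip
\emph{Step 4: general $f$.} Modulo constants, $C_c^\infty$ is dense for the seminorm \eqref{eq:norm}. So we can choose $f_j\in C_c^\infty$ and constants $c_j$ with $\hn{f-f_j}\to0$ and $f_j+c_j\to f$ almost everywhere. The nonzero eigenvalues of $W$ have a density, and the number of zero eigenvalues is deterministic. Thus, for an independent copy $W'$,
\[
\Tr f_j(W)-\Tr f_j(W')\to\Tr f(W)-\Tr f(W')\quad\text{almost surely}.
\]
Fatou's lemma completes the proof. \qed

\section{Approximation by smooth functions (proofs of the corollaries)}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor:CLT}}
We use the following case of \cite[Theorem 1.1]{BS}. Under our assumptions, for a polynomial $f$, the statistic $\cN_n[f]$ minus a deterministic constant converges in distribution to a Gaussian of variance
\begin{equation}\label{eq:BS}
V[f]=-\frac1{2\pi^2}\oint\oint\frac{f(z)f(w)\,\underline s'(z)\,\underline s'(w)}{(\underline s(z)-\underline s(w))^2}\,dz\,dw .
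\end{equation}
Here $\underline s$ is the Stieltjes transform of the limiting spectral distribution of $\widetilde W/m$. The two contours are disjoint and enclose $[0,L]$, with $L$ as in the corollary.

The probability that $\|W/m\|>L$ is exponentially small, and $\|W/m\|$ has bounded moments of all orders. Let $f$ be smooth with a derivative of polynomial growth. The Gaussian Poincar\'e inequality in $L^4$ gives
\[
\limsup_n\|\cN_n^\circ[f]\|_{L^4}\le C'\sup_{[0,L]}|f'|,
\]
where $C'$ depends only on $c$ and $L$. For polynomials we may therefore centre at the mean, and the variances converge. Approximation in $C^1([0,L])$ extends $V$, the CLT and the convergence of variances to $C_c^\infty$.

Now let $\hn f<\infty$, and choose $f_j\in C_c^\infty$ with $\hn{f-f_j}\to0$. By Theorem \ref{thm:main},
\[
\sup_n\|\cN_n^\circ[f]-\cN_n^\circ[f_j]\|_{L^2}\to0 .
\]
So $V[f_j]$ converges to a limit $V[f]$, and both conclusions pass to $f$.

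Finally, let $f$ be bounded, with \eqref{eq:norm} finite over $[0,L]^2$. By reflection and a cutoff, $f|_{[0,L]}$ has a bounded extension $f_1$ with $\hn{f_1}<\infty$. Then
\[
\EE\,\cN_n[f-f_1]^2\le n^2\|f-f_1\|_\infty^2\,\PP(\|W/m\|>L)\to0 .
\]
This proves the last assertion. \qed

\subsection{Proof of Corollary \ref{cor:GOE}}
By the argument of Step 4, it is enough to prove the variance bounds for $f\in C_c^\infty$.

For (a), we may take $s=1$ by scaling. Fix $n$, put $\Sigma=I+A/\sqrt m$, and let $m\to\infty$. By the classical CLT, $(W-m)/\sqrt m$ converges in distribution to $A+\mathbf G$. Apply Theorem \ref{thm:main} to $f((x-m)/\sqrt m)$, which has the same seminorm as $f$.

For (b), let $F=\Tr f(A+\sqrt s\,\mathbf G)$ and $U(A)=\EE[F\mid A]$. Gaussian integration by parts gives $\nabla U=\frac1{2\sqrt s}\,\EE[(F-U)\mathbf G\mid A]$. By Bessel's inequality and (a),
\[
|\nabla U|^2\le\frac1{2s}\Var(F\mid A)\le\frac C{2s}\hn f^2 .
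\]
Now use $\Var F=\EE\Var(F\mid A)+\Var U(A)$ and the Poincar\'e inequality for $A$.

For (c), the lower bound on the covariance lets us write $H_n=A+\sqrt{a/2n}\,\mathbf G$ in law, with $A$ Gaussian and independent of $\mathbf G$. The upper bound shows that $A$ has Poincar\'e constant at most $b/n$. So (b) gives the variance bound.

For the CLT we use Chatterjee's second-order Poincar\'e inequality \cite[Theorem 2.2]{Ch}. Let $F$ be a smooth function of a standard Gaussian vector, with variance $\sigma^2>0$. Then the total variation distance between $F$ and a Gaussian with the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}\sup|\nabla F|\,\sup\|\nabla^2F\|_{\mathrm{op}} .
\]
For $F=\Tr f(H_n)$ with $f\in C_c^\infty$, the two suprema are at most $\sqrt b\,\|f'\|_\infty$ and $b\|f''\|_\infty/n$. This proves the claim along subsequences on which $\sigma_n$ is bounded below. The claim is trivial along subsequences on which $\sigma_n\to0$. The uniform variance bound extends it to every $f$ with $\hn f<\infty$. \qed

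\end{document}
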